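# Conditional Lower Bounds for Inscribed Ellipsoids of Maximum Volume or Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider a polytope in $\Re^n$ that is given by $m$ inequalities and lies between the balls of radii $1$ and $R$ about the origin. Anstreicher showed that an inscribed ellipsoid with at least $e^{-\epsilon}$ times the largest possible volume can be found in $O(m^{3.5}\ln(mR/\epsilon))$ operations. We give two reductions that limit how far this result can be taken. First, approximately solving any bounded system of linear inequalities with $N$ nonzero coefficients reduces to this problem with $m=O(N)$ and with $n$ only $O(\sqrt N)$. Hence no bound $m^an^b\,\mathrm{polylog}(mR/\epsilon)$ with $a+b/2<2$ is possible, unless sparse linear programs can be solved to high accuracy in subquadratic time. Second, if volume is replaced by surface area, or by any intrinsic volume $V_k$ with $1\le k<n$, then no algorithm is polynomial in the input length and $\ln(1/\epsilon)$, unless P $=$ NP. For surface area, the exponential time hypothesis excludes even a running time of $2^{o(n^2)}(R/\epsilon)^{o(1)}$ times a polynomial.

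**Keywords:** Maximum volume inscribed ellipsoid, sparse linear programming, intrinsic volume, NP-hardness.

## 1 Introduction

Consider a polytope $\mathcal P=\{x\in\Re^n \mid Ax\le b\}$ with $m$ inequalities, and suppose that $B(0,1)\subset\mathcal P\subset B(0,R)$. An ellipsoid in $\mathcal P$ is called $e^{-\epsilon}$*-maximal* if its volume is at least $e^{-\epsilon}$ times that of the maximum volume inscribed ellipsoid (MVIE). Our subject is the extent to which the known methods for computing such an ellipsoid can be accelerated or generalized.

Following work of Nesterov and Nemirovskii [17] and of Khachiyan and Todd [12], Anstreicher [1] obtained the bound $O(m^{3.5}\ln(mR/\epsilon))$ on the number of operations; see also Nemirovski [16]. By rounding $\mathcal P$ at its analytic center he refined this to

$$O\left((mn^2+m^{1.5}n)\ln R+m^{3.5}\ln\frac m\epsilon\right). \tag{1}$$

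Later algorithms based on leverage scores or polarity can have cheaper iterations. Their bounds, however, are polynomial in $1/\epsilon$ [6], or involve constants that depend on the instance [14, 20]. Condition-free bounds and lower bounds are raised as open problems in [14].

The coefficient of $\ln R$ in (1) is the classical cost of linear programming over $\mathcal P$. That cost has since fallen to $mn+n^3$, up to logarithmic factors [5]. One may ask if the coefficient of $\ln(1/\epsilon)$ can be brought to the same level. We show that this coefficient is governed by linear programs with order $n^2$ variables. A bounded system of linear inequalities with $N$ nonzero coefficients can be solved to accuracy $\eta$ by computing one $e^{-\epsilon}$-maximal ellipsoid, where

$$m=O(N),\qquad n=O(\sqrt N),\qquad R=2\sqrt n,\qquad \epsilon=\Omega(\eta^4/N^7). \tag{2}$$

The polytope is centrally symmetric and nearly a cube, so pre-rounding is of no help. Unless such systems can be solved in subquadratic time, the MVIE problem therefore needs $n^{4-o(1)}$ operations at high accuracy, already for $m=O(n^2)$. This bound is conditional. It does not close the gap between the exponents $2$ and $3.5$ of $m$, and it says nothing about constant $\epsilon$.

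Our second result concerns the scope of the method in [1]. After pre-rounding, that method finds an ellipsoid with an unknown center at the same cost that Khachiyan [11] obtained for the circumscribing problem, which is polar to the case of a fixed center. With a fixed center, maximizing any intrinsic volume $V_k$ is a convex problem. Here $V_n$ is volume, and $V_{n-1}$ and $V_1$ are multiples of surface area and mean width. We show that with an unknown center the problem is NP-hard for every choice of $1\le k<n$. For surface area, a 3-SAT instance of size $N$ reduces to a problem with

$$m=O(N),\qquad n=O(\sqrt N),\qquad \ln(R/\epsilon)=O(N). \tag{3}$$

The same construction gives, unconditionally, polytopes with $O(n^2)$ facets in which surface area has $2^{\Omega(n^2)}$ locally maximal inscribed ellipsoids.

Both results rest on one construction, which stores the unknowns of a linear system in the off-diagonal entries of the matrix of an ellipsoid. Several ingredients come from elsewhere. Reductions from general sparse problems to structured ones were used as evidence of hardness by Kyng and Zhang [13] and by Ding, Kyng and Zhang [8]. Lemma 3.2 uses the classical routing argument for three-stage switching networks [3]. Lemma 5.3 is a sparse variant of the constructions that Pardalos and Vavasis [18] and Matsui [15] used for quadratic programs with one direction of nonconvexity. The case of small $k$ resembles known proofs of hardness for norm maximization [4]. Weber and Schröcker [21] showed that maximal inscribed ellipsoids need not be unique for size functions other than volume. We are not aware of an earlier reduction with the dimension in (2), or of an earlier hardness result for inscribed ellipsoids of maximum surface area.

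**Notation:** We write $\operatorname{ldet}X$ for $\ln\det X$, and $\mathrm{Diag}(\cdot)$ for a diagonal or block diagonal matrix. The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for matrices. The $j$th unit vector is $e_j$, and $B(x,r)$ is the ball with center $x$ and radius $r$. The letter $g$ denotes a standard Gaussian vector, and $\mathbb E$ denotes expectation. Constants implied by $O(\cdot)$ in the constructions are absolute.

## 2 Preliminaries

In this section we collect the facts about ellipsoids and intrinsic volumes that we need, and state our complexity assumptions.

For $X\succeq0$ let $E(y,X)=\{y+X^{1/2}\xi \mid \|\xi\|\le1\}$. We allow $X$ to be singular, which does not change any of the suprema considered. The volume of $E(y,X)$ is $\sqrt{\det X}\,\mathrm{Vol}(B(0,1))$. The ellipsoid lies in the halfspace $a^Tx\le b$ exactly when

$$a^Ty+\sqrt{a^TXa}\le b. \tag{4}$$

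By Kubota's formula [19], $V_k$ is proportional to the mean $k$-dimensional volume of the projection onto a random $k$-dimensional subspace. Let $G$ be a $k\times n$ standard Gaussian matrix. Then $G=(GG^T)^{1/2}U$, where $U$ has uniformly distributed orthonormal rows and is independent of $GG^T$. It follows that

$$V_k(E(y,X))=c_{n,k}\,\mathbb E\sqrt{\det(GXG^T)} \tag{5}$$

for a constant $c_{n,k}>0$. We also use the bound $\mathbb E\|g\|\ge\sqrt{d-1}$ for $g\in\Re^d$. It holds because the variance of $\|g\|$ is at most one, by the Gaussian Poincaré inequality.

Firey's inequality [19, Section 9.1] implies that $V_k(E(0,X))^{2/k}$ is concave in $X$. For fixed $y\in\mathcal P$ the constraints (4) are linear in $X$ after squaring, so the problem with a fixed center is convex for every $k$.

**Definition 2.1** *A system $Mu\le r$ is* normalized *if each row of $M$ has $\ell_1$-norm at most one, each $|r_i|\le1$, and $M$ has no zero row or column. Its* size *is the number of nonzeros of $M$. A* solution *is a vector with entries in $[-1,1]$ that satisfies the system. An* $\eta$-solution *is any real vector that violates no inequality by more than $\eta$.*

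Any system with known bounds on its unknowns can be normalized by scaling, and a linear objective can be handled by bisection. The assumption used in Section 4 is the following.

**(H)** *There is no $c<2$ such that an $\eta$-solution of every solvable normalized system of size $N$ can be found in $N^c\,\mathrm{polylog}(N/\eta)$ operations.*

We know of no subquadratic algorithm even for systems of equations. For these the conjugate gradient method takes $O(N^2)$ exact operations, and Kelner [10] recently obtained a nearly quadratic bound on bit operations for polynomially conditioned systems.

Section 5 uses the Turing model. A *formula of size $N$* is a conjunction of at most $N$ clauses in $N$ Boolean variables, each clause having three literals on distinct variables. Satisfiability of such formulas is NP-complete. By the sparsification lemma [9], the exponential time hypothesis (ETH) implies that it cannot be decided in time $O(2^{cN})$ for some $c>0$.

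## 3 Linear inequalities and the MVIE problem

Tilting a facet of the cube by a small angle imposes an almost linear condition on one row of the matrix of a large inscribed ellipsoid. This suggests the following definition.

**Definition 3.1** *A* row system *of order $n$ is a system*

$$e_{j(i)}^TZv_i\le r_i,\qquad i=1,\ldots,q, \tag{6}$$

*whose unknown is a symmetric $n\times n$ matrix $Z$ with zero diagonal. Here $\|v_i\|_1\le1$, $|r_i|\le1$, and component $j(i)$ of $v_i$ is zero. Solutions and $\eta$-solutions are defined as in Definition 2.1.*

We first show that every sparse system fits into a row system of small order.

**Lemma 3.2** *Given a normalized system of size $N$ and an integer $n\ge8\lceil\sqrt N\rceil$, one can construct in $O(N\ln(2N))$ operations a row system of order $n$ with at most $22N$ inequalities, each having at most three nonzero coefficients. There is a list $u(Z)$ of entries of $Z$ such that:*

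1. *Every solution of the given system equals $u(Z)$ for some solution $Z$.*
2. *If $Z$ is an $\eta$-solution, then $u(Z)$ is a $63N\eta$-solution of the given system.*

**Proof:** For each nonzero $M_{ij}$ introduce a copy $u_{ij}$ of $u_j$ and a partial sum $t_{ij}$. Require consecutive copies in each column to be equal, and identify $u_j$ with its first copy. Require $t_{ij}=t_{ij'}+M_{ij}u_{ij}$, where $M_{ij'}$ is the preceding nonzero in row $i$; the term $t_{ij'}$ is omitted if there is none. Finally, require the last partial sum of row $i$ to be at most $r_i$.

This intermediate system has $2N$ unknowns and at most $3N$ relations. Each relation has at most three coefficients, all in $[-1,1]$. A copy occurs in at most three relations, and a partial sum in two.

Let $p=\lceil\sqrt N\rceil$. Split the unknowns into $2p$ groups and the relations into $3p$ groups, each with at most $p$ members. Form a bipartite multigraph on the groups, with an edge for each occurrence of an unknown in a relation. It has at most $5N$ edges, and its degrees are at most $3p$. By König's theorem its edges can be colored with $3p$ colors so that edges with a common end have different colors. Such a coloring can be found in $O(N\ln(2N))$ operations [7].

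Index $8p$ of the rows and columns of $Z$ by the groups and the colors. To an occurrence that joins the unknown group $\alpha$ to the relation group $\beta$ and has color $\gamma$, assign the entries $Z_{\alpha\gamma}$ and $Z_{\beta\gamma}$. No entry is assigned twice. We impose three kinds of conditions.

- In row $\gamma$, require $Z_{\gamma\alpha}=Z_{\gamma\beta}$ for each occurrence.
- In row $\alpha$, choose one of the entries belonging to each unknown as its value, and require its other entries to equal that one.
- In row $\beta$, write each relation of the group in terms of the entries $Z_{\beta\gamma}$ of its occurrences.

There are at most $5N+3N+3N$ conditions. Replace each equation by two inequalities and divide every inequality by three. The result is a row system. Part 1 holds because the copies and partial sums of a solution lie in $[-1,1]$.

If $Z$ is an $\eta$-solution, then each condition holds to within $3\eta$. Each $Z_{\beta\gamma}$ is then within $6\eta$ of the value of its unknown, so the values satisfy the intermediate relations to within $21\eta$. Hence $|u_{ij}-u_j|\le21N\eta$ and $\sum_jM_{ij}u_{ij}\le r_i+21(N+1)\eta$. Since $\sum_j|M_{ij}|\le1$, part 2 follows. □

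Now consider a row system (6) of order $n\ge2$, and let $0<\delta\le1/(10n^2)$. Define

$$a_i=e_{j(i)}+\delta v_i,\qquad b_i=1+\tfrac12\delta^2\|v_i\|^2+\delta^3r_i+n\delta^4,$$

$$\mathcal Q=\{x\in[-1,1]^n \mid |a_i^Tx|\le b_i,\ i=1,\ldots,q\}. \tag{7}$$

Since $|b_i-1|\le\delta^2$ and $\|a_i\|_1\le1+\delta$, the polytope $\mathcal Q$ contains $(1-2\delta)[-1,1]^n$. The next lemma shows that an ellipsoid in $\mathcal Q$ pays for a violation of (6) with a loss of volume, at the rate $\delta^3$.

**Lemma 3.3** *With the above notation, the following hold.*

1. *Let $Z$ be symmetric with zero diagonal and entries in $[-1,1]$, and let $s\in[0,1]^n$. Suppose that $e_{j(i)}^TZv_i\le r_i+s_{j(i)}$ for all $i$. Then $X=I+\delta^2Z-2\delta^3\mathrm{Diag}(s)$ is positive definite, and*
$$X_{jj}\le1,\qquad a_i^TXa_i\le b_i^2-\delta^4,\qquad -\operatorname{ldet}X\le2\delta^3\sum_js_j+n^2\delta^4.$$

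2. *Suppose that $X\succ0$, that $X_{jj}\le1$ and $a_i^TXa_i\le b_i^2$ for all $i$ and $j$, and that $\Delta=-\operatorname{ldet}X\le1/4$. Then the off-diagonal part $Z$ of $X/\delta^2$ is a $\nu$-solution of (6), where*
$$\nu=\frac{\Delta}{2\delta^3}+\frac{\sqrt\Delta}{\delta}+2n\delta.$$

**Proof:** Write $X=I+H$. Fix $i$, and drop it from the notation. In both parts $e_j^THv=\delta^2e_j^TZv$, because $v_j=0$. Therefore

$$a^TXa-b^2=2\delta^3(e_j^TZv-r)+H_{jj}+\delta^2v^THv-2n\delta^4-(b-1)^2, \tag{8}$$

where $0\le(b-1)^2\le\delta^4$.

In part 1 the first two terms on the right have a nonpositive sum. Also $\|H\|\le n\delta^2\le1/2$, so $X\succ0$ and (8) is at most $-n\delta^4$. Applying $\ln(1+h)\ge h-h^2$, valid for $|h|\le1/2$, to the eigenvalues of $H$ gives $\operatorname{ldet}X\ge\operatorname{tr}H-\|H\|^2$. This proves part 1.

For part 2 let $h_1,\ldots,h_n$ be the eigenvalues of $H$, and let $\psi(h)=h-\ln(1+h)$. Then

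$$\Delta=\sum_j(-H_{jj})+\sum_j\psi(h_j),$$

and all terms are nonnegative. We have $\psi(h)\ge h^2/4$ on $(-1,1]$, and $\psi(h)>1/4$ for $h>1$. Thus $-H_{jj}\le\Delta$ and $|h_j|\le2\sqrt\Delta$ for all $j$. Since (8) is nonpositive,

$$2\delta^3(e_j^TZv-r)\le\Delta+2\delta^2\sqrt\Delta+(2n+1)\delta^4,$$

and part 2 follows. □

## 4 Volume

In this section we combine the two lemmas to obtain the reduction (2).

**Theorem 4.1** *Consider a normalized system of size $N$, and let $0<\eta<1$ and $n\ge8\lceil\sqrt N\rceil$. Set $\delta=\eta/(200Nn^2)$ and $\epsilon=n^2\delta^4/2$. In $O(n+N\ln(2N))$ operations one can construct a centrally symmetric polytope $\mathcal Q$ with*

$$(1-2\delta)[-1,1]^n\subset\mathcal Q\subset[-1,1]^n,$$

*given by at most $44N+2n$ inequalities with at most four nonzero coefficients each, such that:*

1. *If the system has a solution, then $\mathcal Q$ contains an ellipsoid of volume at least $e^{-\epsilon}\,\mathrm{Vol}(B(0,1))$.*
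2. *If $E(y,X)\subset\mathcal Q$ has volume at least $e^{-2\epsilon}\,\mathrm{Vol}(B(0,1))$, then a prescribed list of entries of $X/\delta^2$ is an $\eta$-solution of the system.*

*In particular, for a solvable system every $e^{-\epsilon}$-maximal ellipsoid in $\mathcal Q$ yields an $\eta$-solution.*

**Proof:** Let $\mathcal Q$ be the polytope (7) for the row system of Lemma 3.2. If the system is solvable, then part 1 of Lemma 3.3 with $s=0$ gives $E(0,X)\subset\mathcal Q$ with $-\operatorname{ldet}X\le2\epsilon$. This proves part 1.

In part 2, adding (4) for each pair of opposite constraints shows that $X_{jj}\le1$ and $a_i^TXa_i\le b_i^2$. Moreover $\Delta\le4\epsilon=2n^2\delta^4$. Part 2 of Lemma 3.3 therefore applies, with

$$\nu\le(n^2+\sqrt2\,n+2n)\delta\le3n^2\delta.$$

Since $63N\nu\le\eta$, Lemma 3.2 completes the proof. □

**Corollary 4.2** *Suppose that an $e^{-\epsilon}$-maximal ellipsoid can be computed in $f(m,n)\,\mathrm{polylog}(mR/\epsilon)$ operations, where $f$ is nondecreasing. Then an $\eta$-solution of a solvable normalized system of size $N$ can be computed in*

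$$\left(N^{1.5}+f(76N,16\sqrt N)\right)\mathrm{polylog}(N/\eta)$$

*operations. Under (H), therefore, $f$ cannot be a finite sum of terms $m^an^b$ with $a,b\ge0$ and $a+b/2<2$.*

**Proof:** Take $n=8\lceil\sqrt N\rceil$, and apply the algorithm to $2\mathcal Q$, for which $R=2\sqrt n$. The term $N^{1.5}$ pays for writing the constraint matrix in dense form. □

For example, (H) excludes the bound $mn+n^3$ known for linear programming, and also $mn+n^c$ for every $c<4$.

It also restricts the cost of an iteration. For the polytope $\mathcal Q$ above, all weighted leverage scores can be found with one inversion of an $n\times n$ matrix and $O(N)$ further operations. By Strassen's method this takes $O(N^{1.41})$ operations. Under (H), no algorithm can combine iterations of this cost with the $O(\sqrt m\ln(mR/\epsilon))$ iteration count of [1].

Corollary 4.2 applies to the circumscribing problem of [11] as well. An ellipsoid that contains the symmetric polar of $\mathcal Q$ still does so when its center is moved to the origin. If its volume is within a factor $e^\epsilon$ of the minimum, then its polar is $e^{-\epsilon}$-maximal in $\mathcal Q$.

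## 5 Other intrinsic volumes

In this section we maximize $V_k$ for $1\le k<n$. The subproblems used in [1, 12] have linear constraints, so they remain convex with this objective. What links those subproblems to the original problem is an inequality for the determinant [1, Lemma 4.1]. We show that, unless P $=$ NP, nothing can take its place.

The difficult case is $k$ close to $n$. Almost every axis of the ellipsoid then enters $V_k$ as a factor, so auxiliary variables cannot be hidden in negligible directions. We hide them in off-diagonal entries instead.

Write points of $\Re^n$ as $(x,z)$, with $x\in\Re^{k-1}$ and $z\in\Re^{n-k+1}$. For an ellipsoid $E=E(y,X)$, write $X=LL^T$ with $L$ lower triangular. Let $L_1$ and $L_2$ be the diagonal blocks of $L$, and put $X_1=L_1L_1^T$ and $X_2=L_2L_2^T$. Then $X_1$ is the leading block of $X$. If $y=(y_x,y_z)$, then $E(y_z,X_2)$ lies in the projection of $E$ onto the $z$-space.

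Given a diagonal matrix $D$ with diagonal entries in $(0,1]$, define

$$W(E)=\sqrt{\det X_1}\ \ \mathbb E\sqrt{g^TDX_2Dg},$$

where $\det X_1=1$ if $k=1$. This does not depend on the choice of $L$, since $X_2$ is the Schur complement of $X_1$ whenever $X_1$ is nonsingular. Our first lemma says that $V_k$ reduces to $W$ when the $z$-space is compressed.

**Lemma 5.1** *Let $T=\mathrm{Diag}(I,\sigma D)$, where $0<\sigma\le1$. There is a constant $\bar c>0$, depending only on $n$ and $k$, such that every ellipsoid $E\subset[-1,1]^n$ satisfies*

$$\left|\frac{V_k(TE)}{\bar c\,\sigma}-W(E)\right|\le\sigma n^{2n}.$$

**Proof:** By (5) and the Cauchy–Binet formula, $V_k(TE)/c_{n,k}$ is the expected norm of the vector of $k\times k$ minors of

$$GTL=[\,G_1L_1+\sigma G_2DL_{21},\ \ \sigma G_2DL_2\,].$$

Here $G=[G_1,G_2]$, and $L_{21}$ is the lower left block of $L$. Each minor is a polynomial in $\sigma$ without a constant term. Its linear term vanishes unless it uses all of the first $k-1$ columns.

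The remaining linear coefficients are $\det[G_1L_1,\,G_2DL_2e_j]$. They form a vector of norm

$$|\det L_1|\,\sqrt{\det(G_1^TG_1)}\ \|L_2^TDG_2^T\xi\|,$$

where $\xi$ is a unit normal to the range of $G_1$. The vector $G_2^T\xi$ is standard Gaussian and independent of $G_1$. The expectation of this norm is therefore $\rho W(E)$, where $\rho=\mathbb E\sqrt{\det(G_1^TG_1)}$. By Gram–Schmidt orthogonalization, $\rho$ is the product of the mean lengths of Gaussian vectors in dimensions $2,\ldots,k$. Hence $\rho\ge1$.

The entries of $L$ lie in $[-1,1]$, since $X_{jj}\le1$. The absolute values of the coefficients of one minor thus sum to at most $k!$ times the product of the $\ell_1$-norms of the rows of $G$. This bound has expectation at most $k!\,n^k$. There are $\binom nk$ minors, so the terms of higher order change the expected norm by at most $\sigma^2n^{2k}$. Take $\bar c=c_{n,k}\rho$. □

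The nonconvexity in our construction comes from a thin triangle. A segment from its apex to the opposite side has a length that is a strictly convex function of the endpoint. The next lemma shows that other ellipses do essentially no better. Let $\kappa=1/\sqrt{2\pi}$, so that $\mathbb E|g_1|=2\kappa$.

**Lemma 5.2** *Let $E(y,S)\subset\{z\in\Re^2 \mid 0\le z_2\le z_1\le1\}$, and let $D=\mathrm{Diag}(1,w)$ with $0<w\le1/8$. Then*

$$\mathbb E\sqrt{g^TDSDg}\le\kappa\left(1+2w^2y_2^2\right)+O(w^6).$$

**Proof:** Let $(a,0)$ and $(b,c)$ be the rows of a triangular factor of $S$, with $a\ge0$. By (4),

$$y_1+a\le1,\qquad \|(b,c)\|\le y_2,\qquad \|(a-b,c)\|\le y_1-y_2.$$

The triangle inequality gives $\|(a,2c)\|\le y_1\le1-a$. Hence $4c^2\le s$, where $s=1-2a$.

We must bound $\mathbb E\sqrt{\phi^2+\chi^2}$, where $\phi=|ag_1+wbg_2|$ and $\chi=w|cg_2|$. If $a<1/4$, this is at most $2\kappa(a+2w)\le\kappa$. Assume then that $a\ge1/4$, so that $0\le s\le1/2$. Using $|b|\le y_2\le1$,

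$$\mathbb E\phi=2\kappa\sqrt{a^2+w^2b^2}\le\kappa\left(1-s+\frac{2w^2y_2^2}{1-s}\right)\le\kappa\left(1+2w^2y_2^2-\frac s2\right). \tag{9}$$

Next,

$$\sqrt{\phi^2+\chi^2}-\phi\le\min\{\chi,\chi^2/\phi\}\le\chi^{3/2}\phi^{-1/2}.$$

Given $g_2$, the variable $ag_1+wbg_2$ has a density bounded by $2$, so the conditional expectation of $\phi^{-1/2}$ is $O(1)$. By Young's inequality,

$$\mathbb E\,\chi^{3/2}\phi^{-1/2}=O(w^{3/2}s^{3/4})\le\frac{\kappa s}{2}+O(w^6).$$

Adding this to (9) proves the lemma. □

We next encode satisfiability by linear inequalities and a single nonconvex condition. Given a formula of size $N$, represent its literals by $\zeta_j$ and $1-\zeta_j$. The *clause inequalities* require $\zeta\in[0,1]^N$, and require the literals of each clause to have sum at least one. Put $\lambda_0=\mu_0=0$, and for $j=1,\ldots,N$ add the constraints

$$5\lambda_j=\lambda_{j-1}+\zeta_j,\qquad 25\mu_j\ge\mu_{j-1}+\zeta_j+\max\left\{0,\ 2\lambda_{j-1}-\frac{1-\zeta_j}{2}\right\}. \tag{10}$$

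Write all of these as linear inequalities and divide them by $30$. The result is a normalized system $\mathcal S$ of size $O(N)$.

**Lemma 5.3** *Let $\eta=25^{-N}/1000$.*

1. *Every satisfying assignment $\zeta\in\{0,1\}^N$ extends to a solution of $\mathcal S$ with $0\le\lambda_N\le1/4$ and $\mu_N=\lambda_N^2$.*
2. *In any $\eta$-solution of $\mathcal S$ with $\mu_N\le\lambda_N^2+20\eta$, the vector $\zeta$ is within $1/5$ of a satisfying assignment in each coordinate.*

**Proof:** For $\zeta\in[0,1]^N$ the first recursion keeps $\lambda_j$ in $[0,1/4]$. If $\zeta_j\in\{0,1\}$, the maximum in (10) then equals $2\zeta_j\lambda_{j-1}$. Taking equality in (10) gives $\mu_j=\lambda_j^2$ by induction, which proves part 1.

In part 2 the original constraints hold to within $30\eta$. Let $\bar\zeta$ be the point of $[0,1]^N$ nearest to $\zeta$, and define $\bar\lambda$ and $\bar\mu$ from $\bar\zeta$ by taking equality in (10). Then

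$$5|\lambda_j-\bar\lambda_j|\le|\lambda_{j-1}-\bar\lambda_{j-1}|+60\eta,$$

so $|\lambda_j-\bar\lambda_j|\le15\eta$ for all $j$. In turn $25(\bar\mu_j-\mu_j)\le(\bar\mu_{j-1}-\mu_{j-1})+105\eta$, so $\bar\mu_j-\mu_j\le5\eta$. It follows that $\bar\mu_N-\bar\lambda_N^2\le40\eta$.

On the other hand, $\max\{0,t\}\ge\bar\zeta_jt$ for every real $t$. Therefore

$$25(\bar\mu_j-\bar\lambda_j^2)\ge(\bar\mu_{j-1}-\bar\lambda_{j-1}^2)+\tfrac12\bar\zeta_j(1-\bar\zeta_j).$$

Hence $\bar\zeta_j(1-\bar\zeta_j)\le80\cdot25^N\eta=0.08$ for all $j$. Each $\bar\zeta_j$ is thus within $1/10$ of $\{0,1\}$, and each $\zeta_j$ is within $1/5$. A clause falsified by the rounded vector would have literals summing to at most $3/5<1-30\eta$, which is impossible. □

We can now give the reduction.

**Theorem 5.4** *There is a constant $C$ with the following property. Consider a formula of size $N$, and integers $1\le k<n$ such that*

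$$\text{(a)}\ \ k\ge C\sqrt N\qquad\text{or}\qquad\text{(b)}\ \ n-k\ge7N.$$

*In time polynomial in $n$ and $N$ one can construct a rational polytope $\mathcal P\subset\Re^n$, a rational $\epsilon>0$, and a rational affine map $\zeta(y,X)$ into $\Re^N$, such that for some $v>0$:*

1. *Every satisfying assignment equals $\zeta(y,X)$ for some $E(y,X)\subset\mathcal P$ with $V_k\ge v$.*
2. *If $E(y,X)\subset\mathcal P$ has $V_k\ge e^{-\epsilon}v$, then $\zeta(y,X)$ is within $1/3$ of a satisfying assignment in each coordinate.*

*The polytope has $O(n+N)$ inequalities, and $B(0,1)\subset\mathcal P\subset B(0,R)$ with $\ln R=O(N+n\ln n)$. In case (a) $\ln(1/\epsilon)=O(N+\ln n)$, and in case (b) $\epsilon=1/(100N)$.*

**Proof:** In each case we construct a matrix $D$, a number $W_0\ge1/3$, and a polytope $\mathcal P_0\subset[-1,1]^n$ containing a known ball of radius $1/5$. They will have the following properties.

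(i) Each satisfying assignment equals $\zeta(y,X)$ for an ellipsoid in $\mathcal P_0$ with $W\ge W_0$.

(ii) For each ellipsoid in $\mathcal P_0$ with $W\ge(1-2\epsilon)W_0$, the vector $\zeta(y,X)$ is within $1/3$ of a satisfying assignment.

This suffices. Apply Lemma 5.1 with $\sigma=\epsilon n^{-2n}/6$, and let $v=\bar c\,\sigma(W_0-\epsilon/6)$. Then $W(E)\ge W_0$ implies $V_k(TE)\ge v$. Conversely, $V_k(TE)\ge e^{-\epsilon}v$ implies

$$W(E)\ge(1-\epsilon)W_0-\epsilon/3\ge(1-2\epsilon)W_0.$$

We obtain $\mathcal P$ by translating and dilating $T\mathcal P_0$, and adjust $v$ and $\zeta$ accordingly. We may take $R=10n/(\sigma\min_jD_{jj})$, which has the stated size for the choices below.

*Case (a): construction.* Let $\tau=c_0\,25^{-N}/(Nn^2)$, where $c_0>0$ is a sufficiently small rational constant. Set

$$\delta=\tau^4,\qquad w=\tau^7,\qquad \epsilon=\tau^{16},\qquad D=\mathrm{Diag}(1,w,w^3,\ldots,w^3),\qquad W_0=\kappa e^{-n^2\tau^{16}}.$$

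For $C$ large enough, Lemma 3.2 converts $\mathcal S$ into a row system of order $k-1$. Let $\lambda$ and $\mu$ denote the entries of $Z$ that carry $\lambda_N$ and $\mu_N$. Treating $z_2\in[0,1]$ as a parameter, append the three inequalities

$$\lambda/2\le z_2,\qquad -\lambda/2\le-z_2,\qquad \tau^2\mu/2\le0. \tag{11}$$

The last of these is meant to be violated. Its violation costs a fraction of about $w^2\mu/2$ of the volume in the $x$-space, while the triangle offers a gain of about $w^2\lambda^2/2$.

Let $\mathcal Q(z_2)\subset\Re^{k-1}$ be the polytope (7) for the enlarged row system, and put

$$\mathcal P_0=\{(x,z) \mid x\in\mathcal Q(z_2),\ \ 0\le z_2\le z_1\le1,\ \ |z_j|\le1\text{ for }j\ge3\}.$$

This is a polytope, because each right-hand side $b_i(z_2)$ is affine in $z_2$. It contains the ball of radius $1/5$ about the point with $x=0$ and $z=(2/3,1/3,0,\ldots,0)$. Let $\zeta(y,X)$ consist of the entries of $X_1/\delta^2$ that carry $\zeta_1,\ldots,\zeta_N$.

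*Case (a): proof of (i).* By Lemmas 5.3 and 3.2, a satisfying assignment gives a solution $Z$ of the original row system with $\mu=\lambda^2$ and $0\le\lambda\le1/4$. For $z_2=\lambda/2$, only the last inequality in (11) can be violated. Apply part 1 of Lemma 3.3 with $s_j=\tau^2\lambda^2/2$ in the row of that inequality, and $s_j=0$ elsewhere. This gives a matrix $X_1$ with

$$-\operatorname{ldet}X_1\le w^2\lambda^2+n^2\tau^{16}.$$

Let $d=(1/2,\lambda/2,0,\ldots,0)^T$, and let $E$ have center $(0,d)$ and matrix $\mathrm{Diag}(X_1,dd^T)$. Its projection onto the $z$-space is the segment from $0$ to $2d$, which satisfies the constraints on $z$ alone. The constraints on $x$ alone hold by Lemma 3.3. By (4), the remaining constraints require

$$a_i^TX_1a_i+\delta^6d_2^2\le b_i(d_2)^2,$$

and this follows from the margin $\delta^4$ in that lemma. Thus $E\subset\mathcal P_0$. Finally,

$$\ln\frac{W(E)}\kappa=\tfrac12\operatorname{ldet}X_1+\tfrac12\ln(1+w^2\lambda^2)\ge-\tfrac12n^2\tau^{16}-\tfrac14w^4\ge-n^2\tau^{16}.$$

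*Case (a): proof of (ii).* Let $E\subset\mathcal P_0$ have $W(E)\ge(1-2\epsilon)W_0$, so that $X_1\succ0$. Let $\hat\lambda\in[0,2]$ be twice the $z_2$-coordinate of its center. Apply Lemma 5.2 to the projection of $E(y_z,X_2)$ onto the first two coordinates. The other coordinates contribute at most $nw^3$, so

$$\mathbb E\sqrt{g^TDX_2Dg}\le\kappa\left(1+\tfrac12w^2\hat\lambda^2+O(nw^3)\right).$$

Comparing this with the lower bound on $W(E)$ gives

$$\Delta=-\operatorname{ldet}X_1\le\tau^{14}\hat\lambda^2+O(n^2\tau^{16}). \tag{12}$$

The constraint $|a_i^Tx|\le b_i(z_2)$ consists of two inequalities, with normals of the form $(a_i,h)$ and $(-a_i,h)$. Add (4) for the two, and use the triangle inequality for the seminorm defined by $X$. The result is $a_i^TX_1a_i\le b_i(\hat\lambda/2)^2$. The diagonal entries of $X_1$ are also at most one.

Part 2 of Lemma 3.3 therefore applies to the enlarged row system with $z_2=\hat\lambda/2$. By (12) and the bound $n^2\tau\le1$, the off-diagonal part $Z$ of $X_1/\delta^2$ is a $\nu$-solution with

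$$\nu\le\tfrac12\tau^2\hat\lambda^2+O(\tau^3).$$

By Lemma 3.2, $u(Z)$ is an $O(N\tau^2)$-solution of $\mathcal S$. The first two inequalities in (11) give $|\lambda-\hat\lambda|=O(\tau^2)$. The third gives

$$\mu\le2\nu/\tau^2\le\hat\lambda^2+O(\tau)=\lambda^2+O(\tau).$$

For small $c_0$ the hypotheses of part 2 of Lemma 5.3 hold, and (ii) follows.

*Case (b).* Use $N$ of the $z$-coordinates for a vector $\zeta$ that satisfies the clause inequalities. For each $j$ use six further $z$-coordinates. Three are bounded in absolute value by $\zeta_j$, and three by $1-\zeta_j$. Restrict all other coordinates, including $x$, to $[-1,1]$. This defines $\mathcal P_0$. It contains the ball of radius $1/5$ about the point with all $\zeta_j=1/2$ and all other coordinates zero.

Let $D_{jj}=1$ for the $6N$ further coordinates, and $D_{jj}=1/(4n)$ for the others. Let $W_0=\sqrt{3N-1}$, and read $\zeta(y,X)$ from the center $y$.

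For a satisfying assignment, $x$ and $3N$ of the further coordinates range freely over $[-1,1]$. The unit ball in these coordinates has $W=\mathbb E\|g\|$ with $g\in\Re^{3N}$. This proves (i).

For any ellipsoid in $\mathcal P_0$, Hadamard's inequality gives $\det X_1\le1$. Adding (4) in pairs, as above, bounds the diagonal entries of $X$ for the further coordinates by $\zeta_j^2$ or $(1-\zeta_j)^2$. The same bounds hold for $X_2$. Hence

$$W^2\le\operatorname{tr}(DX_2D)\le3N-6\sum_j\zeta_j(1-\zeta_j)+\frac1{16}.$$

If $W\ge(1-2\epsilon)W_0$, then $W^2\ge3N-1.12$, and so $\zeta_j(1-\zeta_j)<2/9$ for all $j$. Each $\zeta_j$ is then at distance less than $1/3$ from $\{0,1\}$. The clause inequalities force the rounded vector to satisfy the formula, which proves (ii). □

**Corollary 5.5** *Let $k=k(n)$ be computable in time polynomial in $n$, with $1\le k(n)<n$ for $n\ge2$. Consider the problem of computing, from rational data, an ellipsoid in $\mathcal P$ whose $V_k$ is at least $e^{-\epsilon}$ times the maximum.*

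1. *Unless P $=$ NP, no algorithm runs in time polynomial in the input length and $\ln(R/\epsilon)$.*
2. *If $k(n)\le n/2$ for all $n$, then unless P $=$ NP no algorithm runs in time polynomial in the input length and $1/\epsilon$.*
3. *If $k(n)\ge n/2$ for all $n$, then under ETH there is a $c>0$ such that no algorithm runs in time $2^{cn^2}(R/\epsilon)^c$ times a polynomial in the input length.*

**Proof:** Run the algorithm on the polytope of Theorem 5.4, round $\zeta(y,X)$, and test the resulting assignment. It satisfies the formula exactly when the formula is satisfiable.

For part 1 take $n=\max\{14N,2\lceil C\sqrt N\rceil\}$, so that (a) or (b) holds. For part 2 the same $n$ gives (b). For part 3 take $n=2\lceil C\sqrt N\rceil$. Then (a) holds and the parameters are as in (3), so satisfiability would be decided in time $2^{O(cN)}$ times a polynomial. □

Theorem 5.4 also has an unconditional consequence. Let $n/2\le k<n$, and take a formula with $N=\Omega(n^2)$ variables and no clauses. The inscribed ellipsoids with $V_k\ge e^{-\epsilon}v$ then form $2^N$ disjoint nonempty compact sets, one for each assignment, and each set contains a local maximizer. In particular, no homeomorphic change of variables makes the problem convex, as the substitution $X=Y^2$ does for volume.

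For surface area the hardness is necessarily a matter of accuracy, because the MVIE $E^*$ is always within a constant factor of optimal. To see this, choose affine coordinates in which $E^*=B(0,1)$. John's conditions [2] provide unit contact normals $u_i$ and weights $c_i\ge0$ with $\sum c_iu_i=0$ and $\sum c_iu_iu_i^T=I$. Summing (4) with these weights gives $\operatorname{tr}X^{1/2}\le n$ for every inscribed $E=E(y,X)$. The product of the $k$ largest semi-axes of $E$ is then at most $(n/k)^k$.

It follows that $\mathrm{Vol}(GE)\le(n/k)^k\,\mathrm{Vol}(GE^*)$ for every linear map $G$ onto $\Re^k$. This statement does not depend on the coordinates, so (5) gives

$$V_k(E)\le(n/k)^k\,V_k(E^*).$$

For $k=n-1$ the factor is less than $e$.
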